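# The Price of Learning without Bad Episodes in Communicating Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Boone and Gaujal (2023) showed that the bad episodes of a reinforcement learning algorithm can be made short. We determine what it costs to remove them, in finite communicating MDPs with unknown transitions and Bernoulli rewards with means in $(0,1)$. Let $\rho_t$ be the expected Bellman gap of the next action given the history. The regret of exploration vanishes along all sequences of late stopping times exactly when $\rho_t\to0$ almost surely.

Our first result is a speed limit. Every such MDP has an integer *depth* $d$, and a no-regret learner can achieve $\rho_t=O(\varepsilon_t)$, for a non-increasing $\varepsilon_t\to0$, if and only if $\sum_t\varepsilon_t^d=\infty$.

Our main result concerns non-degenerate MDPs. If a consistent learner eventually satisfies $\rho_t\le\varepsilon_t$, then its regret divided by $\sum_{t\le T}1/(t\varepsilon_t^{d-1})$ has limit superior at least an explicit constant $c_*>0$. We give an algorithm that attains $c_*$ almost surely for slowly varying rates, and also in expectation for polylogarithmic rates. Matching bounds hold for the rates $t^{-\gamma}$ with $\gamma<1/d$, under a weaker form of consistency. In particular, on a non-degenerate MDP, a consistent learner can combine logarithmic regret with $\rho_t\to0$ if and only if the optimal policy has no transient state.

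## 1. Introduction and Motivation

A learner with small regret can still behave badly for a while, however late in its run. Boone and Gaujal (2023) measured this with the *regret of exploration*, the expected regret over a window that opens when exploration resumes. They proved that it is linear in the window length when episodes grow without bound. Their performance test makes it logarithmic on non-degenerate deterministic MDPs. A different episode rule later gave logarithmic bounds for ergodic MDPs and for communicating MDPs with known transition supports (Boone & Gaujal, 2025).

In bandits, more is possible. With two Bernoulli arms, Thompson Sampling has optimal regret while its conditional probability of pulling the wrong arm tends to zero (Boone, 2023). It explores forever, but an observer of its history eventually cannot name a moment at which a mistake is likely.

The following example suggests that MDPs are different.

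**Example (corridor).** The states are $0,\dots,d-1$, with $d\ge2$. The action *home* leads to state $0$. The action *forward* leads from $i$ to $i+1$, and from $d-1$ to itself. The pair $(0,\text{home})$ has mean reward $p$, and every other pair has mean reward $q<p$.

The optimal policy always goes home. Still, the learner must sample the loop at the far end about $\log T$ times, and reaching it takes several suboptimal actions in a row. If the learner commits to these actions, an observer who sees the first can predict the others. If it does not commit, most attempts are abandoned, and each of them costs regret. This raises two questions.

1. How fast can the predictable part of the regret go to zero, if the algorithm is to learn at all?
2. How much cumulative regret does a given speed cost?

We answer the first question for all communicating MDPs in our class by an integral test (Section 3). We answer the second for non-degenerate MDPs by a lower bound and a matching algorithm (Section 4). The lower bound holds for every monotone rate. The algorithm covers regularly varying rates $\varepsilon_t$ with $t\varepsilon_t^d\to\infty$. The negative results assume nothing about how the learner is designed.

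## 2. Learning in Communicating MDPs

### 2.1. Markov Decision Processes

Fix a set $\mathcal S$ of $S$ states and a set $\mathcal A$ of $A\ge2$ actions, and let $\mathcal Z=\mathcal S\times\mathcal A$. A *model* $M=(r,P)$ gives each pair $z$ a Bernoulli reward of mean $r(z)$ and an independent next state of law $P(z)$. Let $\mathcal M$ be the class of communicating models with $0<r<1$. The learner knows only that the true model belongs to $\mathcal M$.

We write $\|M-M'\|$ for the largest difference between corresponding entries, and
$$\mathrm{KL}_z(M,M')=\mathrm{kl}(r(z),r'(z))+\mathrm{KL}(P(z)\,\|\,P'(z)).$$

Let $g^*$ and $h^*$ be the optimal gain and bias (Puterman, 1994). The *Bellman gaps* are
$$\Delta(s,a)=g^*+h^*(s)-r(s,a)-P(s,a)h^*\ \ge 0 .$$
A pair is *good* if its gap is zero and *bad* otherwise. Every state has a good action.

**Non-degeneracy.** A communicating model is *non-degenerate* if some unichain deterministic policy $\pi^*$, with gain $g$ and bias $h$, satisfies
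$$g+h(s)>r(s,a)+P(s,a)h\qquad\text{whenever } a\ne\pi^*(s).$$
The good pairs are then exactly the pairs $(s,\pi^*(s))$, see Appendix D. We write $\mathcal S_0$ for the recurrent class of $\pi^*$ and $\mu^*$ for its stationary distribution.

### 2.2. Learners

Let $Z_t=(X_t,A_t)$ be the pair played at time $t$. Let $\mathcal F_t$ be generated by the history up to and including $X_t$. A learner maps each history to a distribution over actions. This covers learners with private random memory, since that memory can be integrated out. The initial state is arbitrary.

We use the gap-regret
$$\mathrm{Reg}(T)=\sum_{t\le T}\Delta(Z_t),$$
whose expectation is within $\mathrm{sp}(h^*)$ of the usual expected regret. A learner is:

- *no-regret* if $\mathbb E\,\mathrm{Reg}(T)=o(T)$ on every $M\in\mathcal M$;
- *$\beta$-consistent*, for $\beta\in[0,1)$, if $\mathbb E\,\mathrm{Reg}(T)=O(T^{\beta+\theta})$ for every $\theta>0$ and every $M\in\mathcal M$.

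The case $\beta=0$ is *consistency* in the sense of Lai and Robbins (1985).

## 3. The Local Regret

### 3.1. Definition

The regret of exploration inspects an algorithm at its own exploration times. To handle arbitrary learners, we allow the inspection to start at any stopping time.

**Definition 1.** The *local regret* is $\rho_t=\mathbb E[\Delta(Z_t)\mid\mathcal F_t]$. The *uniform regret of exploration* is
$$\mathrm{RegExp}^+(H)=\sup_{(\tau_n)}\ \limsup_{n\to\infty}\ \mathbb E\sum_{i=0}^{H-1}\Delta(Z_{\tau_n+i}),$$
where the supremum is over sequences of finite stopping times with $\tau_n\to\infty$ almost surely.

**Proposition 1.** *$\mathrm{RegExp}^+(H)=0$ for all $H$ if and only if $\rho_t\to0$ almost surely.*

*Proof.* For every finite stopping time, $\mathbb E\Delta(Z_\tau)=\mathbb E\rho_\tau$. One direction follows by dominated convergence. For the other, suppose that $\mathbb P(\rho_t>\theta\text{ infinitely often})\ge\theta>0$. Let $\tau_n$ be the first $t\ge n$ with $\rho_t>\theta$, truncated at a large enough deterministic time. Then $\mathbb E\rho_{\tau_n}\ge\theta^2/2$. ∎

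When these conditions hold, we say that the learner has *no bad episodes*. A *rate* is a positive non-increasing sequence $\varepsilon_t\to0$.

**Other works on convergence of behavior.** The property $\rho_t\to0$ is closely related to being greedy in the limit (Singh et al., 2000) and to strong asymptotic optimality (Cohen et al., 2019). Uniform-PAC and uniform last-iterate guarantees (Dann et al., 2017; Liu et al., 2024) are different. They evaluate whole policies from the initial state, and they hold only with probability $1-\delta$.

The inefficiency of dithering is well known for particular algorithms (Osband et al., 2019). The closest antecedent of Theorem 1 below is due to Al Marjani et al. (2021). They show that forced exploration at rate $t^{-1/(m+1)}$ visits every pair infinitely often, where $m$ bounds the lengths of shortest paths. They also show that sufficiently fast decay fails on a chain like our corridor. The form of our test recalls the criterion of Hajek (1988) for simulated annealing.

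### 3.2. The Depth and the Speed Limit

Call a distribution over actions *$\varepsilon$-greedy* if it puts mass at most $\varepsilon$ on bad pairs. Let $V^z_\varepsilon(s)$ be the least expected number of steps from $s$ up to and including the first play of $z$, when only $\varepsilon$-greedy distributions are allowed. Put
$$D_\varepsilon=\max_{s,z}V_\varepsilon^z(s).$$
This is a diameter for a controller that is seldom allowed to err.

**Lemma 1.** *For every $M\in\mathcal M$ there is an integer $d=d(M)\in[0,S]$ such that $D_\varepsilon=\Theta(\varepsilon^{-d})$ as $\varepsilon\to0$.*

We call $d$ the *depth* of $M$.

**Theorem 1.** *Let $(\varepsilon_t)$ be a rate.*

*(a) If $M\in\mathcal M$ and $\sum_t\varepsilon_t^{d(M)}<\infty$, then every no-regret learner has $\limsup_t\rho_t/\varepsilon_t=\infty$ almost surely on $M$.*

*(b) There is a no-regret learner with $\rho_t=O(\varepsilon_t)$ almost surely on every $M\in\mathcal M$ such that $\sum_t\varepsilon_t^{d(M)}=\infty$.*

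For $d\ge1$, the fastest power rate is therefore $t^{-1/d}$, and it is achieved without knowing $M$.

*Sketch of the proof.* The function $\varepsilon^dV_\varepsilon^z$ is rational and bounded near $\varepsilon=0$, so it has finite variation along any rate. It serves as a potential that a learner chasing $z$ can lower by at most $\varepsilon_t^d$ per step on average, and an optimal chase achieves this. A no-regret learner must play every pair infinitely often, so the series must diverge. Appendix A gives the full proof.

## 4. The Regret of Learning without Bad Episodes

In this section the true model $M\in\mathcal M$ is non-degenerate. Consistency is still required on all of $\mathcal M$.

With no constraint on $\rho_t$, the optimal regret is a known multiple of $\log T$. This is due to Burnetas and Katehakis (1997) and Graves and Lai (1997) for ergodic models, and to Boone and Maillard (2025) and Boone (2025) for communicating models. Constraining $\rho_t$ changes the order of the regret as soon as $d\ge2$.

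### 4.1. Layers and the Constant $c_*$

Let $\mathcal S_j$ be the set of states $s$ such that the least number of bad pairs on a possible path from $\mathcal S_0$ to $s$ is $j$. The non-empty layers are exactly $\mathcal S_0,\dots,\mathcal S_{d-1}$, where $d$ is the depth (Lemma 4). In particular, $d=1$ if and only if $\pi^*$ has no transient state. Let $\mathcal Z_j$ be the set of bad pairs at states of $\mathcal S_{j-1}$, for $1\le j\le d$.

For $s\notin\mathcal S_0$, let $G(s',s)$ be the expected number of visits to $s$ under $\pi^*$, starting from $s'$. For a non-negative vector $x$ indexed by bad pairs, define
$$c(x)=\sum_{z\in\mathcal Z_1}x(z)\Delta(z),\qquad y_x(s)=\sum_{z\in\mathcal Z_j}x(z)\,P(z)G(\cdot,s)\quad(s\in\mathcal S_j,\ j\ge1).$$

A model $M'\in\mathcal M$ is *confusing* if it equals $M$ outside $\mathcal Z_d$, all $\mathrm{KL}_z(M,M')$ are finite, and $g^*(M')>g^*(M)$. Put
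$$I(x)=\inf_{M'\text{ confusing}}\ \sum_{z\in\mathcal Z_d}x(z)\,\mathrm{KL}_z(M,M').$$

**Definition 2.** The constant $c_*=c_*(M)$ is the infimum of $c(x)$ over all $x\ge0$ such that $I(x)\ge1$ and
$$\sum_{a\ne\pi^*(s)}x(s,a)\Delta(s,a)\le y_x(s)\qquad\text{for all }s\notin\mathcal S_0.\tag{1}$$

To leading order, regret is paid in the first layer and information is scarce only in the last. Constraint (1) limits how much of the flow can continue from one layer to the next. We have $0<c_*<\infty$ (Lemma 4).

The regret will be compared with
$$W(T)=\sum_{t\le T}\frac1{t\,\varepsilon_t^{\,d-1}} .$$

### 4.2. The Lower Bound

**Theorem 2.** *Let $(\varepsilon_t)$ be a rate, let $M\in\mathcal M$ be non-degenerate with depth $d$, and consider a $\beta$-consistent learner. Almost surely on the event $\{\rho_t\le\varepsilon_t\text{ for all large }t\}$,*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t\le T}\varepsilon_t^{d-1}\Delta(Z_t)\ \ge\ (1-\beta)c_*\tag{2}$$
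*and*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{W(T)}\ \ge\ (1-\beta)c_* .\tag{3}$$
*If that event has probability one, then (3) also holds for $\mathbb E\,\mathrm{Reg}(T)$.*

*Sketch of the proof.* Give a play of $z\in\mathcal Z_j$ at time $t$ the weight $\varepsilon_t^{d-j}$, and divide the weighted counts by $\log T$. A martingale argument shows that the relevant limit points satisfy (1). A change of measure shows that they satisfy $I\ge1-\beta$. See Appendix B.

### 4.3. A Matching Algorithm

Fix $\beta\in[0,1)$ and a rate that is *regularly varying* with index $-\gamma$, meaning that $\varepsilon_{\lceil ut\rceil}/\varepsilon_t\to u^{-\gamma}$ for all $u>0$.

The algorithm combines a plug-in allocation with a likelihood test, as in Graves and Lai (1997) and Boone (2025). When the test fails it falls back on an optimistic method, as in Lattimore and Szepesvári (2017). The new difficulty is that every fallback may violate the constraint on $\rho_t$. The test must therefore fail only finitely often, although the algorithm collects only $1+o(1)$ times the information needed to pass it.

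**Episodes and estimates.** Episode $k$ starts at $t_k$ and has length $L_k=\lceil t_k/\sqrt k\rceil$, with $t_1=1$. Let $\bar d$ be the largest integer $j\le S$ with $\gamma(j-1)\le\beta$. Set
$$\eta_k=\frac1{\log(k+2)},\qquad e_k=\varepsilon_{t_{k+1}},\qquad \kappa_k=\frac{e_k^{1-\bar d}}{\eta_k}.$$
Let $n_k(z)$ be the number of plays of $z$ before $t_k$, capped at $k$. Let $\hat M_k$ be the empirical model built from the first $n_k(z)$ outcomes of each pair. If $\hat M_k$ is communicating and non-degenerate, write $\hat\pi$, $\hat R$ and $\hat\Delta$ for its optimal policy, recurrent class and gaps.

Let $\mathrm{Alt}(\pi,R)$ be the set of models, communicating or not, with two properties:

- $\pi$ is unichain with recurrent class $R$;
- some recurrent class of some deterministic policy has a larger gain than $\pi$.

**Admissible policies.** Let $\nu$ be a stationary randomized policy with full support. Let $\hat\mu_\nu$ be its stationary distribution on $\mathcal Z$ in $\hat M_k$, and put $\omega=\min\{t_k\hat\mu_\nu,1/\eta_k\}$. We call $\nu$ *admissible* if the following hold.

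- **(A1)** For all $s$, we have $\nu(\hat\pi(s)|s)\ge\frac12$ and $\sum_a\nu(a|s)\hat\Delta(s,a)\le(1-\eta_k)e_k$.
- **(A2)** For all $s\in\hat R$, we have $1-\nu(\hat\pi(s)|s)\le\kappa_k/t_k$.
- **(A3)** We have $\omega\ge\eta_k$. Moreover $\sum_z\omega(z)\mathrm{KL}_z(\tilde M,M')\ge1-\beta+\eta_k$ whenever $\|\tilde M-\hat M_k\|\le\eta_k$ and $M'\in\mathrm{Alt}(\hat\pi,\hat R)$.

**The test.** Episode $k$ *passes* if the following hold, and *fails* otherwise.

- **(T1)** Every $n_k(z)$ is at least $k^{1/4}$, the model $\hat M_k$ is communicating and non-degenerate, and $n_k(s,\hat\pi(s))=k$ for all $s\in\hat R$.
- **(T2)** $\sum_zn_k(z)\mathrm{KL}_z(\hat M_k,M')>(1-\beta)\log t_k+\log^2k$ for all $M'\in\mathrm{Alt}(\hat\pi,\hat R)$.
- **(T3)** An admissible policy exists.

> **Algorithm 1.** For $k=1,2,\dots$:
>
> 1. If episode $k$ passes, choose an admissible $\nu_k$ whose cost $\hat\mu_{\nu_k}\cdot\hat\Delta$ is within a factor $1+\eta_k$ of the infimum. Play $\nu_k$ for $L_k$ steps.
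> 2. Otherwise, play uniformly at random for $\min\{k^2,L_k\}$ steps. If $L\ge1$ steps remain, run a fresh copy of UCRL2 on them with confidence parameter $1/(3L)$.

**Theorem 3.** *Algorithm 1 is $\beta$-consistent on $\mathcal M$. Let $M\in\mathcal M$ be non-degenerate, with depth $d$ such that $\gamma(d-1)\le\beta$ and $t\varepsilon_t^d\to\infty$. Then almost surely $\rho_t\le\varepsilon_t$ for all large $t$, and*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{W(T)}=(1-\beta)c_* .$$
*If $\beta=0$ and $1/\varepsilon_t$ is bounded by a power of $\log t$ for large $t$, the same equality holds for $\mathbb E\,\mathrm{Reg}(T)$.*

The proof is in Appendix C. The condition $\gamma(d-1)\le\beta$ is necessary by Theorem 2, since $W(T)=T^{\gamma(d-1)+o(1)}$. The condition $t\varepsilon_t^d\to\infty$ holds when $\gamma d<1$, and Theorem 1 rules out $\gamma d>1$.

### 4.4. When Logarithmic Regret Forces Bad Episodes

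**Corollary 1.** *Let $M\in\mathcal M$ be non-degenerate.*

*(a) If $\pi^*$ has no transient state, some consistent learner has $\mathbb E\,\mathrm{Reg}(T)=O(\log T)$ and $\rho_t\to0$ almost surely on $M$.*

*(b) If $\pi^*$ has a transient state, every $\beta$-consistent learner with $\mathbb E\,\mathrm{Reg}(T)=O(\log T)$ on $M$ has $\limsup_t\rho_t>0$ almost surely.*

*Proof.* Part (a) is Theorem 3 with $d=1$, $\beta=0$ and $\varepsilon_t=1/\log(t+2)$.

For (b), let $E=\{\rho_t\to0\}$. Choose increasing integers $n_i$ with $\mathbb P(E\cap\{\sup_{t\ge n_i}\rho_t>1/i\})\le2^{-i}$. Take a rate with $\varepsilon_t=1/i$ on $[n_i,n_{i+1})$. By Borel–Cantelli, $\rho_t\le\varepsilon_t$ eventually, almost surely on $E$. Since $d\ge2$, the weights in (2) tend to zero, so $\mathrm{Reg}(T)/\log T\to\infty$ almost surely on $E$. Fatou's lemma gives $\mathbb P(E)=0$. ∎

## 5. The Corridor, and the Limits of the Results

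In the corridor, put $\delta=p-q$. The layers are the single states. The gap of *forward* is $2\delta$ at state $0$ and $\delta$ elsewhere. With $x_j=x(j-1,\text{forward})$, constraint (1) reads $\delta x_{j+1}\le x_j$.

A confusing model must raise the mean reward of the far loop above $p$, and this change alone is enough. Hence $I(x)=x_d\,\mathrm{kl}(q,p)$ and
$$c_*=\frac{2\delta^d}{\mathrm{kl}(q,p)}.$$
The proof of Theorem 2 uses consistency only on confusing models. In this example it therefore also applies to learners that know the transitions.

For any non-degenerate model of depth $d\ge2$, the theorems give the following picture. Regrets are almost sure and in the sense of the limit superior.

| Rate $\varepsilon_t$ | Learners | Optimal regret |
|---|---|---|
| $(\log t)^{-a}$, $a>0$ | consistent | $c_*\dfrac{(\log T)^{1+a(d-1)}}{1+a(d-1)}$ |
| $t^{-\gamma}$, $0<\gamma<1/d$ | $\beta$-consistent, $\beta\ge\gamma(d-1)$ | $(1-\beta)c_*\dfrac{T^{\gamma(d-1)}}{\gamma(d-1)}$ |
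| $t^{-\gamma}$, $\gamma>1/d$ | no-regret | the rate is unattainable |

We do not determine the optimal regret on degenerate models or at the critical rate $t^{-1/d}$. The constant is shown to be attained in expectation only for polylogarithmic rates. We make no claim of computational efficiency.

## A. The Speed Limit: Proof of Theorem 1

**Constants.** In all appendices, $C$ is a positive constant that may change from line to line. It may depend on the models under discussion and on the rate, but not on time. The standard facts (D1)–(D4) are stated in Appendix D.

### A.1. Proof of Lemma 1

A *pattern* assigns to each state a good action $a$ and an arbitrary action $b$. With parameter $\varepsilon\in(0,1)$, it plays $(1-\varepsilon)\delta_a+\varepsilon\delta_b$. These distributions are $\varepsilon$-greedy, and they include all extreme points of the set of $\varepsilon$-greedy distributions. So $V^z_\varepsilon$ is the value of a finite stochastic shortest path problem with unit costs.

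Mix a policy of good actions with the uniform policy, giving the latter weight $\varepsilon$. This mixture plays $z$ within $S$ steps with probability at least $\varepsilon^S/C$. Hence $1\le V_\varepsilon^z\le C\varepsilon^{-S}$. By Bertsekas and Tsitsiklis (1991), some pattern is optimal, and every $\varepsilon$-greedy distribution $\nu$ at $s$ satisfies
$$V^z_\varepsilon(s)\le1+\sum_a\nu(a)\mathbf 1\{(s,a)\ne z\}\,P(s,a)V^z_\varepsilon.\tag{A.1}$$

Whether a pattern plays $z$ almost surely from every state does not depend on $\varepsilon$. If it does, its expected hitting times are rational functions of $\varepsilon$. There are finitely many patterns, so a single one is optimal for all small $\varepsilon$. Thus $V_\varepsilon^z$ is rational in $\varepsilon$ near $0$, and the lemma follows. ∎

The *type* of a model consists of the support of $P$ and the set of bad pairs. A pattern is *efficient for $z$* if its expected times to play $z$ are $O(\varepsilon^{-d})$. Efficient patterns exist. By (D2), the order of a pattern's hitting times depends on $P$ only through its support. So the depth and the efficient patterns depend only on the type.

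### A.2. Every Pair Must Be Played Infinitely Often

**Lemma 2.** *Let $M,M'\in\mathcal M$ have optimal gains $g,g'$. Let $N_T$ count the plays up to time $T$ of pairs on which the two models differ. Then the regret in $M'$ satisfies*
$$\mathrm{Reg}'(T)\ge(g'-g)T-C(1+N_T)+\xi_T,$$
*where $(\xi_T)$ is a martingale under $M'$ with bounded increments.*

*Proof.* Let $f=h^*(M')-h^*(M)$. If the models agree at $z=(s,a)$, then
$$\Delta'(z)=\Delta(z)+g'-g+f(s)-P'(z)f.$$
Since $\Delta\ge0$, every pair satisfies
$$\Delta'(z)\ge g'-g+f(s)-P'(z)f-C\mathbf 1\{\text{the models differ at }z\}.$$
Sum along the trajectory and set $\xi_T=\sum_{t\le T}(f(X_{t+1})-P'(Z_t)f)$. ∎

**Lemma 3.** *Let $M\in\mathcal M$ and $z\in\mathcal Z$. Some $M'\in\mathcal M$ differs from $M$ only at $z$ and has $\mathrm{KL}_z(M,M')<\infty$ and $g^*(M')>g^*(M)$. Every no-regret learner plays $z$ infinitely often, almost surely on $M$.*

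*Proof.* Write $z=(s,a)$. For $\theta\in(0,1)$, set
$$r'(z)=1-\theta+\theta r(z),\qquad P'(z)=(1-\theta)\delta_s+\theta P(z).$$
Consider the policy that plays $a$ at $s$ and otherwise returns to $s$ as fast as possible. Its gain in $M'$ is at least $(1-\theta)/(1+\theta D)$, where $D$ is the diameter of $M$. For small $\theta$ this exceeds $g^*(M)$, because $g^*(M)<1$.

Each outcome of $z$ is at least $\theta^2$ times as likely under $M'$ as under $M$. So the event $E$ that $z$ is played at most $n$ times satisfies $\mathbb P'(E)\ge\theta^{2n}\mathbb P(E)$. By Lemma 2, the regret in $M'$ is linear almost surely on $E$. A no-regret learner therefore has $\mathbb P'(E)=0$, and hence $\mathbb P(E)=0$. ∎

### A.3. Proof of Part (a)

A bound $\rho_t=O(\varepsilon_t)$ makes the conditional probability of a bad pair $O(\varepsilon_t)$. The hypothesis is unchanged when the rate is multiplied by an integer. It is therefore enough to show that the increasing events
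$$E_n=\{\text{the action distribution is $\varepsilon_t$-greedy at every }t\ge n\}$$
have probability zero.

Choose $z$ with $\max_sV^z_\varepsilon(s)=\Theta(\varepsilon^{-d})$, and put $\varphi_t=\varepsilon_t^dV^z_{\varepsilon_t}$ for large $t$. A rational function that is bounded near $0$ is Lipschitz near $0$, and $(\varepsilon_t)$ is monotone. So $\varphi_t$ converges to some $\varphi$, and
$$v_n:=\sum_{t\ge n}\|\varphi_{t+1}-\varphi_t\|_\infty\to0.$$
Let $m=\max\varphi>0$ be attained at $s^\circ$.

Let $\sigma$ be the first time $t\ge n$ with $X_t=s^\circ$. Let $\tau$ be the first time $t\ge\sigma$ with $Z_t=z$. Both are finite by Lemma 3. Let $\zeta$ be the first time $t\ge\sigma$ at which the action distribution is not $\varepsilon_t$-greedy. Define
$$Y_t=m-\varphi_t(X_t)\quad(\sigma\le t\le\tau),\qquad Y_t=m\quad(t>\tau).$$
Then $Y_t\ge-v_n$ and $Y_\sigma\le v_n$. For $\sigma\le t<\zeta$, inequality (A.1) gives
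$$\mathbb E[Y_{t+1}\mid\mathcal F_t]\le Y_t+\varepsilon_t^d+\|\varphi_{t+1}-\varphi_t\|_\infty .$$
Stop the process at $\zeta$ and apply Fatou's lemma. This yields
$$m\,\mathbb P(\tau<\zeta)\le3v_n+\sum_{t\ge n}\varepsilon_t^d .$$
On $E_n$ we have $\tau<\zeta=\infty$. Hence $\mathbb P(E_n)\to0$. The events increase with $n$, so they are all null. ∎

### A.4. Proof of Part (b)

**STEP 1: Guessing the type.** We use the method of Cover (1973) and Dembo and Peres (1994).

The gain and bias of a deterministic policy are determined by the equations $g=P^\pi g$, $g+h=r^\pi+P^\pi h$ and $h\in\mathrm{Im}(P^\pi-\mathrm{Id})$. By the Tarski–Seidenberg theorem, the models in $\mathcal M$ of a given type form a semialgebraic set. Such a set is a countable union of compact sets. We can thus write $\mathcal M=\bigcup_iK_i$, where each $K_i$ is compact and contains models of a single type.

The learner first plays uniformly, until every pair has been played and the observed transitions form a communicating graph. At any later time, let $Q$ be the set of observed transitions and let $n$ be the smallest visit count. Find the first $K_i$ that contains a model with support $Q$ within distance $n^{-1/3}$ of the empirical model. The *guess* is the type of this $K_i$. It is well defined, since empirical rewards can be moved slightly into $(0,1)$.

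Suppose that $n\to\infty$. Almost surely, $Q$ is eventually the true support, and $M$ is eventually within $n^{-1/3}$ of the empirical model. The finitely many sets that precede the first one containing $M$ are at positive distance from $M$. So the guess is eventually correct.

**STEP 2: The learner.** Play proceeds in rounds. A round starts by guessing a type, whose depth we call $\hat d$. Set
$$\varepsilon_t'=\begin{cases}\min\{\varepsilon_t,\tfrac12\}&\text{if }\sum_t\varepsilon_t^{\hat d}=\infty,\\ \tfrac12t^{-1/S}&\text{otherwise.}\end{cases}$$
In both cases $\sum_t(\varepsilon'_t)^{\hat d}=\infty$.

The round takes the pairs $z$ in turn. Until $z$ is played, it uses a pattern that is efficient for $z$ under the guess, with parameter $\varepsilon_t'$ at time $t$. The round ends early if a transition outside $Q$ is observed.

**STEP 3: Every round ends.** Let $P^\circ$ be the true kernel conditioned on the transitions in $Q$. It has the guessed support. So the hitting times $V_\varepsilon$ of the current pattern under $P^\circ$ are rational and $O(\varepsilon^{-\hat d})$. The sequence $\varphi_t=(\varepsilon'_t)^{\hat d}V_{\varepsilon_t'}$ is therefore bounded and has finite variation. Under $P^\circ$,
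$$\mathbb E[\mathbf 1\{Z_t\ne z\}\varphi_t(X_{t+1})\mid\mathcal F_t]=\varphi_t(X_t)-(\varepsilon_t')^{\hat d}.$$
By telescoping, the sum of $(\varepsilon'_t)^{\hat d}$ over the times before $z$ is played has finite expectation. The full series diverges, so $z$ is played almost surely under $P^\circ$.

A finite path that uses only transitions in $Q$ is no more likely under $P$ than under $P^\circ$. So under $P$, almost surely either $z$ is played or a new transition appears.

Only finitely many rounds end early. Hence $n\to\infty$ and the guess is eventually correct. From then on $\rho_t\le C\varepsilon_t'$, which proves the stated rate. It also gives $\rho_t\to0$ on every $M\in\mathcal M$, so the learner is no-regret by dominated convergence. ∎

## B. The Lower Bound: Proof of Theorem 2

### B.1. Flows through the Layers

Let $M$ be non-degenerate. A good pair never leads to a deeper layer, and a bad pair leads at most one layer deeper. In particular, $G(s',s)=0$ when $s'$ is in a shallower layer than $s$.

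For $z=(s',a)$ and $s\in\mathcal S_j$ with $j\ge1$, put
$$\Gamma(z,s)=\big(P(z)-P(s',\pi^*(s'))\big)G(\cdot,s).$$
This vanishes when $z$ is good and when $z\in\mathcal Z_i$ with $i<j$. It equals $P(z)G(\cdot,s)$ when $z\in\mathcal Z_j$. The one-step equation for $G$ gives
$$\mathbf 1\{s'=s\}=G(s',s)-P(z)G(\cdot,s)+\Gamma(z,s).\tag{B.1}$$

Let $\mu$ be a stationary distribution on $\mathcal Z$ of an $O(\varepsilon)$-greedy policy. Averaging (B.1) under $\mu$ gives
$$\mu(s)=y_\mu(s)+O\Big(\sum_{i>j}\mu(\mathcal Z_i)\Big)\qquad(s\in\mathcal S_j).\tag{B.2}$$
Also $\mu(\mathcal Z_{i+1})\le C\varepsilon\mu(\mathcal S_i)$. Combining the two, for $j\ge1$,
$$\sum_{i>j}\mu(\mathcal Z_i)\le C\varepsilon\sum_{i\ge j}\mu(\mathcal Z_i).\tag{B.3}$$

**Lemma 4.** *Let $M\in\mathcal M$ be non-degenerate.*

*(i) The number of non-empty layers is $d$.*

*(ii) $I(x)>0$ whenever $x>0$, and $0<c_*<\infty$.*

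*(iii) For every $\theta>0$, some $x>0$ satisfies (1) strictly and has $I(x)>1-\beta$ and $c(x)\le(1-\beta)c_*+\theta$.*

*Proof.* (i) Let $n$ be the number of layers. Mix $\pi^*$ with the uniform policy, giving the latter weight $\varepsilon\le\frac12$. From any state, this mixture plays any given pair within $2S$ steps with probability at least $\varepsilon^n/C$. So $D_\varepsilon\le C\varepsilon^{-n}$.

Conversely, take $z\in\mathcal Z_n$ and an optimal pattern for it. The mean time between plays of $z$ is at most $D_\varepsilon$, so $\mu(z)\ge1/D_\varepsilon$. The bad pairs have total mass at most $\varepsilon$, so (B.3) gives $\mu(z)\le C\varepsilon^n$. Hence $n=d$.

(ii) In a confusing model, $(g^*,h^*)$ must violate the Bellman inequality at some $z\in\mathcal Z_d$. At that pair,
$$r'(z)-r(z)+(P'(z)-P(z))h^*>\Delta(z).$$
By Pinsker's inequality, $\mathrm{KL}_z(M,M')$ is bounded below by a positive constant that depends only on $M$. So $I(x)>0$ for $x>0$.

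Lemma 3 provides a confusing model, so $I(x)\le C\max x$. By induction on the layers, (1) implies $\max x\le Cc(x)$. Hence $c_*>0$.

If $x>0$ on $\mathcal Z_j$, then $y_x>0$ on $\mathcal S_j$. Indeed, on a path to $s\in\mathcal S_j$ with $j$ bad pairs, the last bad pair belongs to $\mathcal Z_j$. We can therefore build, layer by layer, a vector $x^\circ>0$ that satisfies (1) strictly. A multiple of $x^\circ$ is feasible, so $c_*<\infty$.

(iii) The function $I$ is homogeneous and superadditive. Multiply a nearly optimal feasible vector by $1-\beta$ and add a small multiple of $x^\circ$. ∎

### B.2. Proof of the Theorem

We may assume $\varepsilon_t\le1$, since changing finitely many terms affects nothing. For $z\in\mathcal Z_j$ and $s\in\mathcal S_j$ with $j\ge1$, define
$$x_T(z)=\sum_{t\le T}\varepsilon_t^{d-j}\mathbf 1\{Z_t=z\},\qquad v_T(s)=\sum_{t\le T}\varepsilon_t^{d-j}\mathbf 1\{X_t=s\}.$$
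On $\mathcal Z_d$, the vector $x_T$ is the ordinary visit count. Let $B_T$ be the sum of all the $x_T(z)$ and $v_T(s)$.

**STEP 1: Information.** Fix a confusing model $M'$ and $\theta>0$. Let $N_T$ be as in Lemma 2, and let $\Lambda_T$ be the log-likelihood ratio of $M$ against $M'$ after $T$ steps.

Apply Markov's inequality to $\mathrm{Reg}'(T)$ and Azuma's inequality to $\xi_T$. By Lemma 2 and $\beta$-consistency, $\mathbb P'(N_T\le\sqrt T)\le T^{\beta-1+\theta}$ for large $T$. Changing measure,
$$\mathbb P\big(N_T\le\sqrt T,\ \Lambda_T\le(1-\beta-2\theta)\log T\big)\le T^{-\theta}.$$
By Borel–Cantelli, this event occurs for only finitely many $T$ of the form $2^i$.

Put $J_T=\sum_{z\in\mathcal Z_d}x_T(z)\mathrm{KL}_z(M,M')$. This sequence is non-decreasing, and $J_T\ge N_T/C$. The strong law, applied pair by pair, gives $\Lambda_T=(1+o(1))J_T+O(1)$. Since $\theta$ is arbitrary,
$$\liminf_T J_T/\log T\ge1-\beta\quad\text{almost surely.}$$

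Apply this to countably many confusing models whose vectors $(\mathrm{KL}_z)_{z\in\mathcal Z_d}$ are dense among all such vectors. Almost surely, $B_T\to\infty$ and every finite limit point $x$ of $x_T/\log T$ satisfies $I(x)\ge1-\beta$.

**STEP 2: Visits to transient states.** Let $s\in\mathcal S_j$ with $j\ge1$, and put $w_t=\varepsilon_t^{d-j}$. By (B.1),
$$v_T(s)=\sum_{t\le T}w_t\big(G(X_t,s)-P(Z_t)G(\cdot,s)\big)+\sum_{t\le T}w_t\Gamma(Z_t,s).$$

The term $G(X_t,s)$ vanishes unless $X_t\in\mathcal S_i$ with $i\ge j$, and in that case $w_t\le\varepsilon_t^{d-i}$. So $\sum_{t\le T}w_tG(X_t,s)=O(B_T)$. Because $w$ is monotone, this sum is within $O(1)$ of $\sum_{t\le T}w_tG(X_{t+1},s)$. The latter has compensator $\sum_{t\le T}w_tP(Z_t)G(\cdot,s)$. By (D1), the first sum in the display is $o(B_T)$.

In the second sum, the pairs of $\mathcal Z_j$ contribute $y_{x_T}(s)$. The pairs of $\mathcal Z_i$ with $i>j$ contribute $o(B_T)$, because $w_t=o(\varepsilon_t^{d-i})$. Therefore
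$$v_T(s)=y_{x_T}(s)+o(B_T).\tag{B.4}$$

**STEP 3: The local constraint.** The compensator of $\sum_{a\ne\pi^*(s)}x_T(s,a)\Delta(s,a)$ is $\sum_{t\le T}\varepsilon_t^{d-j-1}\rho_t\mathbf 1\{X_t=s\}$. On the event of the theorem, this is at most $v_T(s)+O(1)$. By (D1) and (B.4),
$$\sum_{a\ne\pi^*(s)}x_T(s,a)\Delta(s,a)\le y_{x_T}(s)+o(B_T).\tag{B.5}$$

**STEP 4: Conclusion.** Induction on the layers in (B.4) and (B.5) gives $B_T\le Cc(x_T)+o(B_T)$. So $B_T=O(c(x_T))$.

Suppose that $\liminf_Tc(x_T)/\log T$ is finite, and take a subsequence attaining it. Along this subsequence $B_T=O(\log T)$, so $x_T/\log T$ has a limit point $x$. By (B.5) it satisfies (1), and by Step 1 it satisfies $I(x)\ge1-\beta$. Hence $c(x)\ge(1-\beta)c_*$. Since $c(x_T)\le\sum_{t\le T}\varepsilon_t^{d-1}\Delta(Z_t)$, this proves (2).

Now suppose that $\mathrm{Reg}(t)\le KW(t)$ for all large $t$. The weights $\varepsilon_t^{d-1}$ are non-increasing, so summation by parts gives
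$$\sum_{t\le T}\varepsilon_t^{d-1}\Delta(Z_t)\le K\sum_{t\le T}\frac1t+O(1).$$
By (2), $K\ge(1-\beta)c_*$, which proves (3).

If the event of the theorem has probability one, Fatou's lemma gives (2) with $\mathbb E\Delta(Z_t)$ in place of $\Delta(Z_t)$. The same summation by parts then gives (3) in expectation. ∎

## C. Analysis of Algorithm 1: Proof of Theorem 3

Put $\lambda_k=L_k/t_k\le1$. Since $t_k\ge k$, we have $k^{-1/2}\le\lambda_k\le k^{-1/2}+k^{-1}$. Therefore
$$\log t_k=2\sqrt k+O(\log k),\qquad t_{k+1}/t_k\to1.$$

A sequence is *negligible* if it is $O(k^{-m})$ for every $m$. We represent the successive outcomes of each pair as an i.i.d. sequence drawn in advance. Almost surely, every transition of $\hat M_k$ is possible in $M$.

### C.1. Consistency

Let $M\in\mathcal M$ be arbitrary. Call a passing episode *sound* if, in $M$, the policy $\hat\pi$ is gain-optimal and unichain with recurrent class $\hat R$. There are three kinds of episodes.

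**Failing episodes.** On a fixed communicating model, UCRL2 with confidence parameter $1/(3L)$ has expected regret $O(1+\log L)$ over $L$ steps, from any state (Jaksch et al., 2010, Theorem 4). A failing episode thus has conditional expected regret $O(k^2)$.

**Sound episodes.** The pairs $(s,\hat\pi(s))$ with $s\in\hat R$ are good, because their stationary mean gap is zero. They also keep the state in $\hat R$. By (A2), the expected number of other actions taken in $\hat R$ is at most $\kappa_k$. By (A1) and (D3), the expected time to reach $\hat R$ from any state is at most $C$. The conditional expected regret is therefore at most $C(1+\kappa_k)\le t_k^{\beta+o(1)}$.

**Passing episodes that are not sound.** Suppose first that $\hat R$ is not closed under $\hat\pi$ in $M$. By (T1), some possible transition is missing from the first $k$ outcomes of its pair. This has probability at most $Ce^{-k/C}$.

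Otherwise $\hat R$ is closed. Since the transitions of $\hat M_k$ are possible in $M$, the policy $\hat\pi$ is unichain in $M$ with recurrent class $\hat R$. It is not optimal, so $M\in\mathrm{Alt}(\hat\pi,\hat R)$ and (T2) applies with $M'=M$.

The reward and transition counts take at most $(k+1)^{SA(S+1)}$ joint values. By the method of types, each value has probability at most $\exp(-\sum_zn_k(z)\mathrm{KL}_z(\hat M_k,M))$. So this case has probability at most
$$t_k^{\beta-1}(k+1)^{SA(S+1)}e^{-\log^2k}.$$
The regret of an episode is at most $Ct_k$. The two cases together contribute at most $t_k^\beta$ times a negligible sequence to the expected regret of episode $k$.

There are $O(\log^2T)$ episodes up to time $T$. Hence $\mathbb E\,\mathrm{Reg}(T)\le T^{\beta+o(1)}$.

### C.2. Admissible Policies and Their Cost

From now on, $M$ is non-degenerate, $\gamma(d-1)\le\beta$ and $t\varepsilon_t^d\to\infty$. Write $\mathrm{Alt}=\mathrm{Alt}(\pi^*,\mathcal S_0)$. The *good event* is
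$$\mathcal E_k=\{\|\hat M_k-M\|\le k^{-1/10}\}.$$
For large $k$, on $\mathcal E_k$, the kernels of $\hat M_k$ and $M$ have the same support. The gain and bias of $\pi^*$ are smooth on models with this support. So $\hat M_k$ is non-degenerate, with $\hat\pi=\pi^*$ and $\hat R=\mathcal S_0$. Moreover,
$$\hat\Delta=(1+O(k^{-1/10}))\Delta,\qquad\hat\mu_\nu=(1+O(k^{-1/10}))\mu_\nu,\tag{C.1}$$
where $\mu_\nu$ is the stationary distribution of $\nu$ in $M$. Both estimates hold entry by entry. By (D2), the second is uniform over all $\nu$ with full support.

**Lemma 5.** *Let $\tilde M_n\to M$ and $M_n'\in\mathrm{Alt}$, and let $x>0$. Suppose that $\omega_n\ge0$ satisfies $\liminf_n\omega_n\ge x$ on $\mathcal Z_d$ and $\omega_n\to\infty$ on all other pairs. Then*
$$\liminf_n\sum_z\omega_n(z)\mathrm{KL}_z(\tilde M_n,M'_n)\ge I(x).$$

*Proof.* We may assume that the lower limit $\ell$ is finite. Pass to a subsequence that attains it and along which $M_n'\to M'$. By lower semicontinuity of the divergence, $M'=M$ outside $\mathcal Z_d$, and
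$$\sum_{z\in\mathcal Z_d}x(z)\mathrm{KL}_z(M,M')\le\ell.$$
All these divergences are finite, so $M'\in\mathcal M$. The stationary distribution of $\pi^*$ in $M'_n$ converges to $\mu^*$, so its gain converges to $g^*$.

Let $\mu_n$ be the stationary distribution of a recurrent class, of a deterministic policy, that beats $\pi^*$ in $M_n'$. Along a further subsequence, its support $U\subseteq\mathcal Z$ is constant and $\mu_n\to\mu$. Then $\mu$ is stationary in $M'$ and $\mu\cdot r'\ge g^*$.

Suppose that $\mu(\mathcal Z_d)=0$. Then $\mu$ is stationary in $M$ and $\mu\cdot\Delta=g^*-\mu\cdot r\le0$, so $\mu=\mu^*$. Hence $U$ contains all pairs $(s,\pi^*(s))$ with $s\in\mathcal S_0$. These pairs form a closed class in $M_n'$ and $U$ is irreducible, so they make up all of $U$. This contradicts the choice of $\mu_n$.

Thus $\mu(\mathcal Z_d)>0$. Raising $r'$ on $\mathcal Z_d$ by any small amount therefore produces a confusing model. Letting that amount tend to zero gives $I(x)\le\ell$. ∎

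**Lemma 6.** *For large $k$, on $\mathcal E_k$, an admissible policy exists. If episode $k$ also passes, then $\rho_t\le\varepsilon_t$ throughout the episode, and*
$$b_k:=\mu_{\nu_k}\cdot\Delta\le\frac{(1-\beta)c_*+o(1)}{t_ke_k^{d-1}},$$
*where the $o(1)$ is deterministic.*

*Proof.* Fix $\theta>0$ and take $x$ from Lemma 4(iii). Put $u=1/(t_ke_k^{d-1})$. Since $t\varepsilon_t^d\to\infty$, we have $u=o(e_k)$. For $a\ne\pi^*(s)$, define
$$\nu(a|s)=\begin{cases}u\,x(s,a)/\mu^*(s)&\text{if }s\in\mathcal S_0,\\ e_k\,x(s,a)/y_x(s)&\text{if }s\notin\mathcal S_0,\end{cases}$$
and give the remaining mass to $\pi^*(s)$.

For large $k$, condition (A1) holds on $\mathcal S_0$ because $u=o(e_k)$. It holds elsewhere by (C.1), because (1) is strict. Condition (A2) holds because $d\le\bar d$ and $\eta_k\to0$.

Since $\nu\to\pi^*$, we have $\mu_\nu\to\mu^*$. Hence $\mu_\nu\sim ux$ on $\mathcal Z_1$. Suppose that $\mu_\nu\sim ue_k^{j-1}x$ on $\mathcal Z_j$ for some $j<d$. By (B.2) and (B.3), $\mu_\nu(s)\sim ue_k^{j-1}y_x(s)$ on $\mathcal S_j$. It follows that $\mu_\nu\sim ue_k^jx$ on $\mathcal Z_{j+1}$.

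By induction, $t_k\mu_\nu\to x$ on $\mathcal Z_d$, and $t_k\mu_\nu\to\infty$ on every other pair. Also $\mu_\nu\cdot\Delta\sim u\,c(x)$. By (C.1), $\omega$ has the same limits as $t_k\mu_\nu$, uniformly on $\mathcal E_k$. Since $I(x)>1-\beta$, a sequence of violations of (A3) would contradict Lemma 5. So $\nu$ is admissible for large $k$.

The choice of $\nu_k$ and (C.1) give $b_k\le(1+o(1))u\,c(x)$. As $\theta$ is arbitrary, the bound on $b_k$ follows. Finally, (A1) and (C.1) give, for large $k$,
$$\rho_t\le(1+Ck^{-1/10})(1-\eta_k)e_k\le e_k\le\varepsilon_t.\qquad∎$$

### C.3. The Test Fails Only Finitely Often

Let $\mathcal H_k$ be the event that $\mathcal E_k$ holds and episode $k$ passes.

**Lemma 7.** *The sequence $\mathbb P(\mathcal H_k^c)$ is negligible.*

**STEP 1: Coarse sampling.** Under the uniform policy, any pair is played within $S$ steps with probability at least $1/C$, from any state. For large $j$, on $\mathcal H_j$, the same holds under $\nu_j$ for the good pairs of $\mathcal S_0$. Also $L_j\ge j^2$ for large $j$. By Azuma's inequality, outside an event of negligible probability:

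- if episode $j$ fails, it plays every pair at least $j+1$ times;
- if $\mathcal H_j$ holds, episode $j$ plays every good pair of $\mathcal S_0$ at least $j+1$ times.

Use the first property if episode $k-1$ fails, and (T1) if it passes. In both cases $n_k(z)\ge(k-1)^{1/4}$ for all $z$, except with negligible probability. Hoeffding's inequality and a union bound over the sample sizes show that $\mathbb P(\mathcal E_k^c)$ is negligible.

**STEP 2: Mean counts in one episode.** Fix a pair $z$. Condition on $\mathcal F_{t_j}$, and suppose that $\mathcal H_j$ holds with $j$ large. Write $L=L_j$ and $\mu=\mu_{\nu_j}$, and let $\omega_j$ be the weight vector of $\nu_j$. Let $U_j$ be the number of plays of $z$ in episode $j$, with conditional mean $\bar U_j$.

Let $F(n)$ be the expected number of plays of $z$ in $n$ steps under $\nu_j$, starting from a fixed $s_0\in\mathcal S_0$. Put $\ell=\lceil\sqrt L\rceil$. By (D3), from any state, the chain misses $s_0$ during its first $\ell$ steps with probability at most $Ce^{-\ell/C}$. Hence
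$$\bar U_j\ge F(L-\ell)-CLe^{-\ell/C}.$$
Now consider the stationary chain and count its plays of $z$ during steps $\ell+1,\dots,L-\ell$. Splitting according to whether it hits $s_0$ in its first $\ell$ steps gives
$$(L-2\ell)\mu(z)\le F(L-\ell)+CLe^{-\ell/C}.$$

By (C.1), $L\mu(z)\ge(1-Cj^{-1/10})\lambda_j\omega_j(z)$. Moreover $\lambda_j\omega_j(z)\ge\eta_j/\sqrt j$ and $L=e^{(2+o(1))\sqrt j}$. For large $j$, we conclude that $\bar U_j\ge L\mu(z)/2$ and
$$\bar U_j\ge m_j:=(1-j^{-1/11})\lambda_j\omega_j(z).$$

**STEP 3: Concentration across episodes.** By (D3), after any play of $z$, the expected number of further plays in the episode is at most $L\mu(z)+C$. So the conditional second moment of $U_j$ is at most $C\bar U_j(1+\bar U_j)$.

Put $Y_j=m_jU_j/\bar U_j\le U_j$. Its conditional mean is $m_j$. Since $m_j\le\bar U_j$ and $m_j\le\lambda_j/\eta_j\le C$, its conditional second moment is at most $Cm_j$. Set $Y_j=m_j=0$ when $j$ is small or $\mathcal H_j$ does not hold. For every $\alpha>0$,
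$$\mathbb E[e^{-\alpha Y_j}\mid\mathcal F_{t_j}]\le\exp(-\alpha m_j+C\alpha^2m_j).$$
Deterministically, $\sum_{j<k}m_j\le C\sqrt k\log k$. Take $\alpha=k^{-1/4}$ and apply Markov's inequality to the resulting supermartingale. This gives
$$\mathbb P\Big(\text{$z$ is played fewer than }\sum_{j<k}m_j-k^{1/3}\text{ times before }t_k\Big)\le e^{-k^{1/12}+C\log k}.\tag{C.2}$$
The right-hand side is negligible.

**STEP 4: Passing the test.** Let $J=\{j:k^{2/3}\le j<k\}$. Outside an event of negligible probability, all of the following hold:

- $\mathcal E_j$ holds for every $j\in J\cup\{k\}$;
- the two properties of Step 1 hold for every $j\in J$;
- the event in (C.2) occurs for no pair.

Assume this, with $k$ large. Step 1 applied to episode $k-1$ gives $n_k=k$ on the good pairs of $\mathcal S_0$. Lemma 6 gives (T3). It remains to check (T2) and the bound $n_k\ge k^{1/4}$.

*Case 1: some episode in $J$ failed.* Then $n_k(z)\ge k^{2/3}$ for all $z$, so $n_k(z)/\log t_k\to\infty$. Apply Lemma 5 with arbitrarily large multiples of a positive vector. It shows that the left side of (T2), divided by $\log t_k$, tends to infinity uniformly over $\mathrm{Alt}$. So (T2) holds.

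*Case 2: every episode in $J$ passed.* Put $\Omega=\sum_{j\in J}\lambda_j\omega_j$. Since $\lambda_j\ge\log(t_{j+1}/t_j)$,
$$\sum_{j\in J}\lambda_j\ge\log t_k-O(k^{1/3}).$$
We have $\eta_k\le\omega_j\le1/\eta_k$, so $\eta_k\sqrt k\le\Omega(z)\le k$. As the event in (C.2) does not occur,
$$n_k(z)\ge(1-k^{-2/33})\Omega(z)-k^{1/3}\ge(1-k^{-1/20})\Omega(z)\ge k^{1/4}.$$
For $j\in J$, we have $\|\hat M_k-\hat M_j\|\le2j^{-1/10}\le\eta_j$. So condition (A3) of episode $j$ applies with $\tilde M=\hat M_k$. For every $M'\in\mathrm{Alt}$,
$$\sum_zn_k(z)\mathrm{KL}_z(\hat M_k,M')\ge(1-k^{-1/20})(1-\beta+\eta_k)\sum_{j\in J}\lambda_j\ge(1-\beta+\eta_k)\log t_k-O(k^{9/20}).$$
The margin $\eta_k\log t_k$ has order $\sqrt k/\log k$. It dominates both $k^{9/20}$ and $\log^2k$, so (T2) holds. This proves Lemma 7. ∎

### C.4. The Regret

**Almost surely.** By Lemma 7 and Borel–Cantelli, $\mathcal H_k$ holds for all large $k$. By Lemma 6, $\rho_t\le\varepsilon_t$ for all large $t$. We split $\sum_t\rho_t$ according to whether $X_t\in\mathcal S_0$.

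On $\mathcal H_k$, put
$$f_k(s)=\mathbf 1\{s\in\mathcal S_0\}\sum_a\nu_k(a|s)\Delta(s,a).$$
Its stationary mean is at most $b_k$. By (D3), $\mu_{\nu_k}(s)\ge1/C$ on $\mathcal S_0$, so $0\le f_k\le Cb_k$. By (D3) again, the sum of $f_k(X_t)$ over episode $k$ has conditional mean at most $(L_k+C)b_k$. By Azuma's inequality, it exceeds $(L_k+L_k^{2/3})b_k$ with negligible probability.

Regular variation and $t_{k+1}/t_k\to1$ give
$$\sum_{j\le k}\frac{L_j}{t_je_j^{d-1}}\sim W(t_{k+1})\sim W(t_k).$$
For the second equivalence, note that $W(t_{k+1})-W(t_k)\le\lambda_ke_k^{1-d}$, while $W(t_k)\ge e_k^{1-d}/C$. Lemma 6 now yields
$$\sum_{t\le T}\rho_t\mathbf 1\{X_t\in\mathcal S_0\}\le\big((1-\beta)c_*+o(1)\big)W(T).\tag{C.3}$$

Let $Q_T$ count the times $t\le T$ with $X_t\notin\mathcal S_0$. Put $\bar G=\sum_{s\notin\mathcal S_0}G(\cdot,s)$, which is bounded and vanishes on $\mathcal S_0$. Summing (B.1) over states and times gives
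$$Q_T\le\sum_{t\le T}\big(\bar G(X_t)-P(Z_t)\bar G\big)+C\,\mathrm{Reg}(T).\tag{C.4}$$
By (D1), the sum is $o(Q_T)+O(1)$. So $Q_T=O(1+\mathrm{Reg}(T))$. Since $\rho_t\to0$, the times outside $\mathcal S_0$ contribute $o(\mathrm{Reg}(T))+O(1)$ to $\sum_{t\le T}\rho_t$.

Finally, (D1) gives $\mathrm{Reg}(T)=(1+o(1))\sum_{t\le T}\rho_t+O(1)$. Together with (C.3), this proves $\limsup_T\mathrm{Reg}(T)/W(T)\le(1-\beta)c_*$. Theorem 2 gives equality.

**In expectation.** Suppose that $\beta=0$ and that $1/\varepsilon_t$ is at most polylogarithmic. Then $\kappa_k$ is at most polynomial in $k$. By Section C.1 and Lemma 7, the episodes in which $\mathcal H_k$ does not hold have finite total expected regret.

In the remaining episodes, the conditional mean bound above shows that the times in $\mathcal S_0$ contribute at most $(c_*+o(1))W(T)$. The other times contribute at most
$$\sum_{t\le T}\varepsilon_t\mathbb P(X_t\notin\mathcal S_0)+O(1)=o(\mathbb EQ_T)+O(1).$$
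Taking expectations in (C.4) gives $\mathbb EQ_T\le C(1+\mathbb E\,\mathrm{Reg}(T))$. Hence $\limsup_T\mathbb E\,\mathrm{Reg}(T)/W(T)\le c_*$. Theorem 2 again gives equality. ∎

## D. Auxiliary Results

**(D1) Conditional Borel–Cantelli lemma** (Freedman, 1973). Let $(U_t)$ be adapted, non-negative and uniformly bounded, and let $\bar U_t$ be its conditional expectation given the past. We call $\sum_{t\le T}\bar U_t$ the compensator of $\sum_{t\le T}U_t$. Almost surely, either both sums converge, or both diverge and their ratio tends to one.

**(D2) Tree formulas** (Freidlin & Wentzell, 1984, Chapter 6, §3). Consider either the stationary probabilities of an irreducible chain on $S$ states, or the expected absorption times of a chain with $S$ transient states. Each is a ratio of two polynomials in the transition probabilities, with non-negative coefficients and degree at most $S$. So if every transition probability changes by a factor in $[1/K,K]$, these quantities change by factors in $[K^{-2S},K^{2S}]$.

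**(D3) Uniform recurrence.** Let $\pi$ be a deterministic policy that is unichain in $M$, with recurrent class $R$. Let $\nu$ satisfy $\nu(\pi(s)|s)\ge\frac12$ for all $s$. Under $\nu$, each $s_0\in R$ is reached within $S$ steps with probability at least $1/C$, from any state. So its hitting time has tail at most $Ce^{-n/C}$, and $\mu_\nu(s_0)\ge1/C$.

For $f:\mathcal Z\to[0,1]$, the expected sum of $f-\mu_\nu\cdot f$ until $s_0$ is hit solves the Poisson equation and is bounded by $C$. Therefore $\sum_{t\le n}f(Z_t)-n\,\mu_\nu\cdot f$ is a martingale with increments bounded by $C$, plus a term bounded by $C$. These constants do not depend on $\nu$.

**(D4) The bias of a non-degenerate model.** Let $(\pi^*,g,h)$ be as in Section 2.1. Since $(g,h)$ solves the Bellman equation, $g=g^*$. Let $f=h^*-h$, and let $\Delta^h$ denote the gaps computed from $h$. Then
$$\Delta(s,a)-\Delta^h(s,a)=f(s)-P(s,a)f.$$
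Taking $a=\pi^*(s)$ shows that the set of minimizers of $f$ is closed under $\pi^*$.

At a maximizer $s$ of $f$, take an action $a$ with $\Delta(s,a)=0$. The left side is at most zero and the right side is at least zero, so both vanish. Hence $a=\pi^*(s)$, and the set of maximizers is also closed under $\pi^*$.

Both sets contain $\mathcal S_0$, so $f$ is constant and $\Delta=\Delta^h$. In particular, $\pi^*$ is unique and its pairs are exactly the good pairs.
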